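\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand*{\bJ}{\mathbf{J}}
\newcommand*{\bD}{\mathbf{D}}
\newcommand*{\bH}{\mathbf{H}}
\newcommand*{\bG}{\mathbf{G}}
\newcommand*{\bF}{\mathbf{F}}
\newcommand*{\bT}{\mathbf{T}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\GS}{GS}
\DeclareMathOperator{\Span}{span}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[prop]{Definition}
\newtheorem{assumption}[prop]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}

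\title{Beating Gradient Methods on Random Functions\\ Takes $\Theta(d^5)$ Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods discard most of what they observe, whereas Bayesian
optimization keeps a full posterior. We determine how many evaluations are needed
before any algorithm can improve on gradient methods in high dimension. Let the
cost be a Gaussian random function on $\R^d$ with covariance $C(\|x-y\|^2/2)$,
where $C$ is differentiable and decays at least polynomially, and let
$D_*=\int_0^\infty\sqrt{C''(r)}\,dr$. With a dimension-free number of steps, a
gradient method gets $(D_*-\eps)\sqrt d$ below the mean cost. We prove that no
algorithm with $o(d^5)$ adaptive evaluations gets $(D_*+\eps)\sqrt d$ below the
mean, whatever its computing power, and that for small $\eps$ some algorithm with
$O(d^5)$ evaluations does. The exponent five is the same for all such
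covariances, including the squared exponential, rational quadratic and
differentiable Mat\'ern models.
\end{abstract}

\section{Introduction}

Average case analysis treats the cost function as a sample from a known
distribution. Bayesian optimization (BO) uses this distribution to choose each
evaluation from the posterior given all earlier ones \cite{frazier}. Benning and
D\"oring \cite{rfd} showed that the same viewpoint leads to gradient descent.
Under the standard isotropic Gaussian prior, minimizing a posterior mean which
remembers only the last value and gradient gives a gradient step of explicit
length, which they call Random Function Descent (RFD). They later proved that
gradient span algorithms have deterministic cost curves as the dimension grows
\cite{span}. This leaves a basic question about the framework open: how much is
lost by using a gradient method instead of the best possible algorithm?

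Worst case lower bounds for BO, such as \cite{scarlett}, rely on specially built
functions and do not answer this question. On typical sample paths local methods
do very well. For the squared exponential covariance with unit variance and
$d=50$, Wu et al.\ \cite{wu} report that a single local run reaches a median
cost of $-12.9\approx-1.82\sqrt d$.

More is known about spherical spin glasses. Hessian descent \cite{subag} and
message passing \cite{ams} reach an explicit algorithmic threshold, and Huang and
Sellke \cite{hs1,hs2} proved that algorithms with Lipschitz dependence on the
disorder cannot exceed it. That hypothesis covers a bounded number of gradient
steps. It does not cover a method which globally optimizes a posterior built from
polynomially many evaluations. Thresholds for unrestricted query algorithms are
known for a random model on a tree \cite{crem}. Kernel regression from $d^a$
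random points, with $p<a<p+1$, learns only the part of a function of degree at
most $p$ \cite{gmmm}, but this is a statement about non-adaptive designs.

\paragraph*{Our contributions and outline}
We find the \textbf{exact order} of the budget at which unrestricted algorithms
start to beat gradient methods. It is $d^5$, and this exponent is
\textbf{universal} over stationary isotropic covariances. The lower bound holds
on all of $\R^d$ and assumes nothing about stability, memory or running time. The
level $D_*$ reached by gradient methods is the large radius limit of the spin
glass threshold, and our method for reaching it adapts \cite{subag,ams}. The new
results are parts (ii) and (iii) of Theorem~\ref{thm:main}.

\begin{description}
\item[Sec.~\ref{sec:model}] We fix the prior and the class of algorithms.
\item[Sec.~\ref{sec:main}] We state the main theorem and evaluate $D_*$ for common models.
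\item[Sec.~\ref{sec:spin}] We pass to spin glasses and give a gradient method which reaches $D_*$.
\item[Sec.~\ref{sec:four}] We show that $o(d^5)$ queries are worth no more than
four derivatives at finitely many points, and that four derivatives do not help.
\item[Sec.~\ref{sec:five}] We show that five derivatives do help.
\item[Sec.~\ref{sec:lim}] We discuss limitations. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:tech}.
\end{description}

\section{A query model for random functions}\label{sec:model}

As in \cite{rfd}, bold letters denote random functions, and
$\bJ\sim\mathcal N(\mu,C)$ is the continuous Gaussian random function on $\R^d$
with mean $\mu$ and covariance $C(\|x-y\|^2/2)$. The function $C$ is fixed while
$d\to\infty$. A continuous $C$ is a covariance in every dimension exactly when it
is a mixture of exponentials \cite{schoenberg}.

\begin{assumption}\label{ass}
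$C(r)=\int_{(0,\infty)}e^{-tr}\nu(dt)$ for a finite measure $\nu\ne0$. Moreover
$|C'(0)|<\infty$ and $C(r)=O(r^{-a})$ as $r\to\infty$, for some $a>0$.
\end{assumption}

We make this assumption throughout. The condition on $C'(0)$ says that
$\nabla\bJ$ exists in mean square. Progress is measured by the \emph{depth}
\[
 \bD(w):=\frac{\mu-\bJ(w)}{\sqrt d}.
\]

\begin{definition}[Query algorithm]
A \emph{linear query} is an element of the $L^2$-closed linear span of
$\{\bJ(w)-\mu:w\in\R^d\}$. An algorithm with $N$ queries observes $N$ linear
queries without noise and then outputs a point $w\in\R^d$. Each query, and the
output, is a measurable function of the earlier answers and an independent
random seed.
\end{definition}

A function value is one query and a gradient is $d$ queries. The definition
includes RFD, momentum and adaptive methods, and BO with any acquisition
function. It also includes mini-batch losses $\bJ+\epsilon_i$ with errors
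independent of $\bJ$, since the errors can be drawn from the seed. We write `whp'
for `with probability tending to one as $d\to\infty$'.

\section{The plateau between $d$ and $d^5$}\label{sec:main}

\begin{definition}[Gradient depth]
$\displaystyle D_*:=\int_0^\infty\sqrt{C''(r)}\,dr$.
\end{definition}

This number is finite and does not depend on the length scale
(Appendix~\ref{app:models}). Table~\ref{tab} lists it for the models used in
\cite{rfd}.

\begin{table}[h]
\centering
\caption{Gradient depth of covariance models with variance $\sigma^2$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Model & Mat\'ern $3/2$ & Mat\'ern $5/2$ & Squared exponential & Rational quadratic\\
\midrule
$D_*/\sigma$ & $\sqrt{2\pi}$ & $4/\sqrt3$ & $2$ & $2\sqrt{1+2/\beta}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\bJ\sim\mathcal N(\mu,C)$ satisfy Assumption~\ref{ass}.
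\begin{enumerate}[label=(\roman*)]
\item For every $\eps>0$, an algorithm using $O(1)$ gradients, or $O(d)$ function
values, finds $w$ with $\bD(w)>D_*-\eps$ whp.
\item For every $\eps>0$, the output $w$ of every algorithm using $o(d^5)$ linear
queries satisfies $\bD(w)\le D_*+\eps$ whp.
\item There is $\eps_0>0$ such that an algorithm using $O(d^5)$ function values
finds $w$ with $\bD(w)>D_*+\eps_0$ whp.
\end{enumerate}
\end{theorem}

\begin{corollary}[Query complexity]\label{cor}
The least number of function values with which depth $D$ can be reached with
probability at least $1/2$ is
\[
 \Theta(d)\quad\text{for }0<D<D_*,\qquad
 \Theta(d^5)\quad\text{for }D_*<D\le D_*+\eps_0 .
\]
\end{corollary}

\begin{remark}[What the full posterior is worth]
To leading order, the optimal Bayesian policy with $o(d^4)$ gradients does no
better than a gradient method with a large constant number of steps. Better points
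do exist, since $\inf\bJ=-\infty$ almost surely.
\end{remark}

\section{Relation to spin glasses}\label{sec:spin}

A \emph{spin glass with mixture} $\zeta$, a power series with non-negative
coefficients, is a centered Gaussian random function with covariance
$\zeta(\ip xy)/d$. It is well known that a stationary isotropic random function
restricts to a spin glass on each sphere. Fix a radius $R$ and put
\[
 \xi(q):=C(R^2-q)=\sum_{j\ge0}\xi_jq^j,\qquad g:=\xi'',\qquad\text{so that}\quad
 D_*=\int_{-\infty}^{R^2}\sqrt g .
\]
After enlarging the probability space there are independent standard Gaussian
tensors $G_j$, jointly Gaussian with $\bJ$, such that
\begin{equation}\label{eq:H}
 \bH(x):=d^{-1/2}\sum_{j\ge0}\sqrt{\xi_j}\,\ip{G_j}{x^{\otimes j}}
 \qquad\text{satisfies}\qquad \bH(x)=\bD(x)\ \text{ for }\|x\|=R .
\end{equation}
Inside the ball, $\bH$ differs from $\bD$ and is smooth even if $\bJ$ is not. We
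use the following known formula, rescaled to an arbitrary radius.

\begin{theorem}[Ground state, {\cite[Thm.~1]{chensen}}, see also {\cite[Thm.~2.1]{hs3}}]\label{thm:parisi}
Let $\zeta$ be a polynomial mixture with $\zeta(0)=0$. The maximum of the spin
glass over $\|z\|^2=s$ converges in $L^1$ to
\[
 \GS(\zeta,s)=\inf_\varphi\ \frac12\Bigl[\zeta'(0)\varphi(0)
 +\int_0^s\Bigl(\zeta''\varphi+\frac1\varphi\Bigr)\Bigr],
\]
where $\varphi:[0,s]\to(0,\infty)$ is continuous, concave and non-increasing.
\end{theorem}

Our gradient method moves from the center to the sphere along orthogonal steps,
as in \cite{subag,ams}. It estimates $\nabla\bH$ by averaging gradients of $\bJ$
on the sphere.

\begin{definition}[Orthogonal gradient descent]\label{def:ogd}
Fix $q\in(0,R^2]$ and integers $n,M$. Let $q_k=kq/n$, $x_0=0$ and $U_0=\{0\}$. For
$k=0,\dots,n-1$, choose orthonormal $u_1,\dots,u_M\perp U_k$ as a function of $U_k$.
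Let $\Pi_k$ project onto the orthogonal complement of
$U_k':=U_k+\Span(u_1,\dots,u_M)$, and set
\[
 v_k=\frac1M\sum_{a=1}^M\Pi_k\nabla\bD\bigl(x_k+\sqrt{R^2-q_k}\,u_a\bigr),\qquad
 x_{k+1}=x_k+\sqrt{\frac qn}\,\frac{v_k}{\|v_k\|},\qquad U_{k+1}=U_k'+\R v_k .
\]
\end{definition}

\begin{prop}\label{prop:ogd}
For every $\eps>0$ there are $n,M$ such that
$\bH(x_n)\ge\int_0^q\sqrt g-\eps$ whp. Given the observations and $\nabla\bH(x_n)$,
the terms of degree at least two of $y\mapsto\bH(x_n+y)$ on $U_n^\perp$ form a
spin glass with mixture $\sum_{j\ge2}\xi^{(j)}(q)r^j/j!$.
\end{prop}

Taking $q=R^2$ with $R$ large gives Theorem~\ref{thm:main}(i). Gradients can be
replaced by function values by Lemma~\ref{lem:diff}.

\section{Four derivatives do not help}\label{sec:four}

Consider first an algorithm which moves along orthogonal steps through squared
radii $q_0\le q_1\le\dots$. At each stop it reads four derivatives of $\bH$, which
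costs $O(d^4)$ queries, and maximizes the Taylor polynomial exactly. Let $g_q$ be
the second order Taylor polynomial of $g$ at $q$. Suppose we arrive at $q$ from
$q'$ and remove the part of the gradient that was predicted at $q'$. What remains
of the Taylor polynomial has mixture
\begin{equation}\label{eq:zeta}
 \zeta_{q',q}(r):=b(q',q)\,r+\sum_{j=2}^4\frac{\xi^{(j)}(q)}{j!}r^j,
 \qquad b(q',q):=\int_{q'}^q(g-g_{q'}).
\end{equation}
At the first stop nothing is predicted. We then write $q'=-\infty$ and
$b(-\infty,q):=\xi'(q)=\int_{-\infty}^qg$.

\begin{prop}[No gain from four derivatives]\label{prop:four}
For $q_{-1}=-\infty$ and $0\le q_0\le\dots\le q_T<R^2$,
\[
 \sum_{k=0}^{T-1}\GS(\zeta_{q_{k-1},q_k},\,q_{k+1}-q_k)\le D_* .
\]
\end{prop}

An arbitrary algorithm has no such path. We construct one from conditional
expectations of its output, after revealing $o(d)$ extra bits which make the
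conditional law of the output sub-Gaussian. The fifth tensor power of a
sub-Gaussian step is almost orthogonal to every subspace of dimension $o(d^5)$
chosen before the step. Hence only four derivatives contribute.

\begin{theorem}[Lower bound on a ball]\label{thm:ball}
Let $N_d=o(d^5)$ and $R,\eps>0$. There is $c>0$ such that for all large $d$ every
algorithm with $N_d$ linear queries satisfies
$\Pr(\|w\|\le R,\ \bD(w)>D_*+\eps)\le e^{-cd}$.
\end{theorem}

To remove the ball, write $\bD(w)=\bG(k_w)/\sqrt d$, where $\bG$ is an isonormal
Gaussian process and $\ip{k_x}{k_y}=C(\|x-y\|^2/2)$. If the queries span a
subspace $W$ with projection $P_W$, then $\|P_Wk_x\|^2$ is the variance of
$\bJ(x)$ which they explain. It can only be large near a few places.

\begin{lemma}[Localization]\label{lem:loc}
Let $C(0)=1$. There is $K$ such that for all large $d$, all $W$ with
$\dim W\le d^5$ and all $\delta\in[d^{-7},\frac12]$, the set
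$S(W,\delta):=\{x\in\R^d:\|P_Wk_x\|^2>\delta\}$ is covered by at most
$\exp(d^{2/3})$ balls of radius $\delta^{-K}$.
\end{lemma}

Together with a chaining argument, these two results give
Theorem~\ref{thm:main}(ii).

\section{Five derivatives do}\label{sec:five}

The function $(C'')^{-1/2}$ is not concave on $(0,\infty)$. Otherwise it would grow
at most linearly and $D_*$ would be infinite. Fix $r_0>0$ at which its second
derivative is positive. For $R^2>r_0$ put $q=R^2-r_0$. Then $g(q+u)=C''(r_0-u)$
does not depend on $R$.

\begin{prop}[Gain from five derivatives]\label{prop:five}
Let $\zeta(r)=\sum_{j=2}^5\xi^{(j)}(q)r^j/j!$ and $b=g^{(4)}(q)s^5/120$. There is
$c_0>0$, depending only on $C$ and $r_0$, such that for all small $s>0$
\[
 \GS(\zeta,s)+\frac b{2\sqrt{g(q)}}\ \ge\ \int_q^{q+s}\sqrt g+c_0s^5 .
\]
\end{prop}

The algorithm runs orthogonal gradient descent up to squared radius $q$ and makes
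one step which maximizes the Taylor polynomial of degree five. A short second
order step then collects the term $b/(2\sqrt{g(q)})$, and Hessian descent
\cite{subag} leads to the sphere. The next lemma implements these steps with
function values, without further smoothness of $\bJ$. Write
$\bT_p(x;z):=\sum_{j=1}^p\nabla^j\bH(x)[z^{\otimes j}]/j!$.

\begin{lemma}[Local maximization]\label{lem:local}
Fix $p\ge1$, $\eps>0$ and $0\le q<q+s<R^2$. Suppose earlier queries have determined
a point $x$ with $\|x\|^2=q$ and a subspace $U\ni x$ of bounded dimension. With
$O(d^p)$ function values one can find $z\perp U$ with $\|z\|^2=s$ which whp
maximizes $\bT_p(x;\cdot)$ among such vectors up to $\eps$.
\end{lemma}

\begin{remark}[Why five]
The following heuristic explains the exponent. Exact maximization over a step of
squared length $s$ gains order $s^5$ over Hessian descent. Derivatives of order
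above $p$ can only be used after the step, and this delay costs order $s^{p+1}$.
So the gain wins for $p=5$. For $p=4$ the orders agree, and
Proposition~\ref{prop:four} shows that the gain never exceeds the cost, for any
covariance and any step length.
\end{remark}

\section{Limitations and extensions}\label{sec:lim}

\begin{enumerate}
\item The results concern the leading order $\sqrt d$ of the cost. They do not
exclude that BO is useful in moderate dimension, or saves constant factors.
\item The algorithm in Theorem~\ref{thm:main}(iii) maximizes a polynomial of degree
five by exhaustive search, and $\eps_0$ is small. We do not know whether
$\alpha d^5$ values suffice to pass $D_*$ for every $\alpha>0$.
\item RFD obeys the lower bound, but we do not prove that RFD itself attains $D_*$.
\item Stationarity cannot be dropped. The spin glass with mixture $q^3$ is
determined by $O(d^3)$ values, and its maximum $\approx1.657$ on the unit sphere
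\cite{chensen} exceeds its algorithmic threshold $\approx1.633$ \cite{subag}.
\end{enumerate}

\section{Conclusion}

Under the standard prior of BO, gradient methods are optimal to leading order for
all budgets between $d$ and $d^5$, and they stop being optimal at order $d^5$. Two
questions suggest themselves:
\begin{enumerate}
\item How does the best depth with $\alpha d^5$ evaluations depend on $\alpha$?
\item Which exponents occur for the non-stationary isotropic priors of \cite{rfd}?
\end{enumerate}

\clearpage
\appendix

\section{Covariance models}\label{app:models}

The integral $D_*$ converges at zero by the Cauchy--Schwarz inequality, since
$\int_0^\infty C''=|C'(0)|$. It converges at infinity since
$C''(r)\le8r^{-2}C(r/2)$. A substitution shows that $C(\lambda\,\cdot)$ and $C$ have
the same $D_*$. We may therefore choose the length scale freely. Let $\sigma=1$ and
$r=\eta^2/2$.
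\begin{itemize}
\item Squared exponential: $C=C''=e^{-r}$, so $D_*=2$.
\item Rational quadratic: $C=(1+r)^{-\beta/2}$ and
$C''=\frac\beta2(\frac\beta2+1)(1+r)^{-\beta/2-2}$, so $D_*=2\sqrt{1+2/\beta}$.
\item Mat\'ern $3/2$: $C=(1+\eta)e^{-\eta}$ and $C''=e^{-\eta}/\eta$, so
$D_*=\int_0^\infty\sqrt\eta\,e^{-\eta/2}d\eta=\sqrt{2\pi}$.
\item Mat\'ern $5/2$: $C=(1+\eta+\eta^2/3)e^{-\eta}$ and $C''=e^{-\eta}/3$, so
$D_*=4/\sqrt3$.
\end{itemize}

\section{Proofs}\label{app:proofs}

The letter $K$ denotes constants which do not depend on $d$ and may change from
line to line. Facts (F1), (F2) and the general lemmas are collected in
Appendix~\ref{app:tech}.

\subsection{Section~\ref{sec:main}: Query complexity}

\begin{proof}[Proof of Corollary~\ref{cor}]
Only the bound $\Omega(d)$ is not contained in Theorem~\ref{thm:main}. Add a query
at the output $w$. In the notation of (F1), $\bD(w)^2\le C(0)\sum_ta_t^2/d$, which
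has expectation at most $C(0)(N+1)/d$. Apply Markov's inequality.
\end{proof}

\subsection{Section~\ref{sec:spin}: Orthogonal gradient descent}

\begin{proof}[Proof of Proposition~\ref{prop:ogd}]
Let $\mathcal A_k$ be generated by the subspaces up to $U_k'$ and the components of
the tensors $G_j$ with at most one index in $(U_k')^\perp$. Directions in
$(U_k')^\perp$ are tangent to the sphere at the points queried in step $k$. So
$v_k$ consists of derivatives of $\bH$ and is $\mathcal A_k$-measurable, and hence
so are $U_{k+1}$ and $U_{k+1}'$. By induction, the remaining components are
independent standard Gaussians given $\mathcal A_k$. Revealing also the components
with at most one index in $U_n^\perp$ proves the second claim.

Let $h_k=\Pi_k\nabla\bH(x_k)$. The covariance of $\bH$ gives three facts.
\begin{itemize}
\item For $k\ge1$ and given $\mathcal A_{k-1}$, the vector $h_k$ is Gaussian with
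covariance $(\xi'(q_k)-\xi'(q_{k-1}))\Pi_k/d$. Whatever its mean,
$\|h_k\|^2\ge\int_{q_{k-1}}^{q_k}g-o(1)$ whp.
\item Given $\mathcal A_{k-1}$ (trivial for $k=0$), the error $v_k-h_k$ is centered
Gaussian with covariance $(\xi'(R^2)-\xi'(q_k))\Pi_k/(Md)$. Its norm is at most
$K/\sqrt M$ whp.
\item Given $\mathcal A_k$, the variable $\bH(x_{k+1})-\bH(x_k)-\ip{h_k}{x_{k+1}-x_k}$
is centered with variance at most $C(0)/d$.
\end{itemize}
We have $\ip{h_k}{v_k}/\|v_k\|\ge\|h_k\|-2\|v_k-h_k\|$ and $\bH(0)\to0$ in
probability. By the Cauchy--Schwarz inequality, whp
\[
 \bH(x_n)\ge\sum_{k=1}^{n-1}\Bigl(\frac qn\int_{q_{k-1}}^{q_k}g\Bigr)^{1/2}
 -K\sqrt{\frac nM}-o(1)\ge\int_0^{q_{n-1}}\sqrt g-K\sqrt{\frac nM}-o(1).
\]
Choose $n$ large and then $M$ large.
\end{proof}

\subsection{Section~\ref{sec:four}: Four derivatives do not help}

\subsubsection{The deterministic inequality}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
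The function $g(u)=\int t^2e^{-t(R^2-u)}\nu(dt)$ is increasing and log-convex. Put
$f=g^{-1/2}$. For $q<\bar q<R^2$ let $\varphi$ be the least concave majorant of $f$ on
$[q,\bar q]$. It is non-increasing and $\varphi(q)=f(q)$. We will show
\begin{equation}\label{eq:key}
 \int_q^{\bar q}\Bigl[\frac{g\,(\varphi-f)^2}\varphi-(g-g_q)\bigl(\varphi-f(\bar q)\bigr)\Bigr]\le0 .
\end{equation}
The integrand equals $g_q\varphi+1/\varphi+f(\bar q)(g-g_q)-2\sqrt g$. Using
$\varphi(q+\cdot)$ in Theorem~\ref{thm:parisi} therefore gives
\[
 \GS(\zeta_{q',q},\bar q-q)\le\int_q^{\bar q}\sqrt g
 +\tfrac12b(q',q)f(q)-\tfrac12b(q,\bar q)f(\bar q),
\]
which is trivial for $\bar q=q$. These bounds telescope, and
$b(-\infty,q_0)f(q_0)\le\int_{-\infty}^{q_0}\sqrt g$ because $g$ is increasing. So it
remains to prove \eqref{eq:key}.

\textbf{Step 1: Reduction to a chord.}
Where $\varphi=f$, the integrand is non-positive. On a component $(a,a')$ of
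$\{\varphi>f\}$, the function $\varphi$ is the chord of $f$. There we have
$g-g_q\ge g-g_a\ge0$, since $\partial_ag_a(u)=g'''(a)(u-a)^2/2\ge0$, and also
$\varphi-f(\bar q)\ge\varphi-f(a')\ge0$. We may thus assume $(q,\bar q)=(a,a')$, and by
homogeneity $g(q)=1$. Put
\[
 c=1-f(\bar q)\in(0,1),\qquad \ell=1-\varphi,\qquad x=1-f .
\]
We use $\ell\in[0,c]$, which is affine in $u$, as the integration variable. Then $x$
is increasing, $\ell\le x\le c$ and $g=(1-x)^{-2}$.

\textbf{Step 2: $g-g_q\ge gx^3$.}
For fixed $u\ge q$ we have $g(u)=\E e^Y$ and $g_q(u)=\E[1+Y+Y^2/2]$ with a random
variable $Y\ge0$. The function $y-1-\log y-\frac12\log^2y$ has second derivative
$y^{-2}\log y\ge0$ on $[1,\infty)$. With $L=\log g(u)$, Jensen's inequality gives
\[
 (g-g_q)/g\ge1-e^{-L}(1+L+L^2/2).
\]
The difference between the right side and $x^3=(1-e^{-L/2})^3$ vanishes at $L=0$ and
at $L=\infty$. Its derivative $\frac12e^{-L}(L^2-12\sinh^2(L/4))$ changes sign once,
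from positive to negative. So the difference is non-negative.

\textbf{Step 3: Convexity of $\sqrt g$.}
The function $v=\sqrt g-1=x/(1-x)$ is convex in $\ell$ and vanishes at zero. So
$v/\ell$ is non-decreasing and at most $1/(1-c)$. The last bound is equivalent to
$\theta:=(x-\ell)/(c-\ell)\le x$. Consequently
\[
 x^2(\theta+1-x)-\theta^2=(x-\theta)(x+\theta-x^2)\ge0 .
\]
Multiply by $(c-\ell)^2$ and use $(c-\ell)(\theta+1-x)=x(1-\ell)+(1-x)(c-2\ell)$ to get
\[
 (x-\ell)^2-x^3(c-\ell)(1-\ell)\le x^2(1-x)(c-\ell)(c-2\ell).
\]
By Step 2, the integrand of \eqref{eq:key} is therefore at most
\[
 g\Bigl[\frac{(x-\ell)^2}{1-\ell}-x^3(c-\ell)\Bigr]\le m(\ell)\,\ell(c-\ell)(c-2\ell),
 \qquad m(\ell):=\frac x{1-\ell}\cdot\frac v\ell .
\]
The function $m$ is non-decreasing, so the right side is at most
$m(c/2)\,\ell(c-\ell)(c-2\ell)$. This has integral zero over $[0,c]$.
\end{proof}

\subsubsection{From queries to derivatives}

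\begin{proof}[Proof of Theorem~\ref{thm:ball}]
\textbf{Step 1: Reduction to a polynomial.}
By (F2), moving the output radially to the nearest of finitely many suitable
spheres changes its depth by at most $\eps/3$, except with probability
$e^{-\Omega(d)}$. It thus suffices to treat outputs on one sphere. As $D_*$ does not
depend on the length scale, we take its radius to be one. Again by (F2), for large
$p$ the terms of degree above $p$ in \eqref{eq:H} contribute at most $\eps/3$ on
this sphere, except with probability $e^{-\Omega(d)}$. Here we use
$\xi'(1)<\infty$. Put
\[
 G=(G_j)_{j\le p},\qquad \Phi(x)=(\sqrt{\xi_j}\,x^{\otimes j})_{j\le p},\qquad
 \bF(u)=\ip Gu/\sqrt d,\qquad \bar\xi(q)=\sum_{j\le p}\xi_jq^j .
\]
Once the seed and all Gaussian variables independent of $G$ are fixed, each query
is a linear functional of $G$ plus a known constant. Suppose the theorem fails.
Along a subsequence of dimensions there are then deterministic algorithms, with
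queries $\ip G{u_1},\dots,\ip G{u_N}$ and output $x$ on the unit sphere, such that
$\bF(\Phi(x))>D_*+\eps/3$ has probability $e^{-o(d)}$.

\emph{From now on we condition on this event.} The law of $G$ then has density at
most $e^{o(d)}$ with respect to the standard Gaussian. We derive the contradiction
\begin{equation}\label{eq:goal}
 \limsup_{d\to\infty}\E\,\bF(\Phi(x))\le D_* .
\end{equation}

Write $\Phi(y+z)=\sum_j\Phi_j(y)z^{\otimes j}$, where the linear maps
$\Phi_j(y)=\nabla^j\Phi(y)/j!$ have operator norm at most $K$ for $\|y\|\le1$. Let
\[
 \rho(y,z):=\sum_{j\ge5}\Phi_j(y)z^{\otimes j}.
\]
Let $\Gamma$ be the largest norm of the multilinear forms $G_j/\sqrt d$. By (F2) and
the density bound, $\E(\Gamma-K)_+\to0$. Up to errors $o(1)$ in expectation, we may
therefore use $|\bF(\rho(y,z))|\le K\|z\|^5$, and treat $\bF$ composed with each
polynomial map below as $K$-Lipschitz on the relevant balls. The constants $K$ do
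not depend on the small parameters $\delta,\eta$ introduced next.

\textbf{Step 2: A path to the output.}
Choose $\kappa=o(d)$ with $\kappa^5/(N+d^4)\to\infty$. Fix $\delta>0$ and
$T=\lceil\bar\xi(1)/\delta\rceil$. We construct times $t_k$, subspaces
$W_k\supseteq\Span(u_1,\dots,u_{t_k})$ with projections $P_k$, and increasing
$\sigma$-algebras $\cF_k$ which determine $t_k$, $W_k$ and $P_kG$. We put
$x_k=\E[x\mid\cF_k]$.

Start with $t_0=0$, $W_0=\{0\}$ and $\cF_0=\sigma(\iota_0)$, where $\iota_0$ is the
label of Lemma~\ref{lem:pieces}(b) for $x$. Given stage $k$, proceed as follows.
\begin{enumerate}
\item Let $W_k'$, with projection $P_k'$, be spanned by $W_k$, the ranges of
$\Phi_0(x_k),\dots,\Phi_4(x_k)$, and the next query $u_{t_k+1}$ if $t_k<N$. This
subspace is $\cF_k$-measurable.
\item Let $t_{k+1}\le N$ be the largest time such that
$W_{k+1}:=W_k'+\Span(u_1,\dots,u_{t_{k+1}})$ satisfies
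\begin{equation}\label{eq:stop}
 \|(P_{k+1}-P_k')\Phi(x)\|^2\le\delta .
\end{equation}
\item To obtain $\cF_{k+1}$, add $t_{k+1}$ and the answers to all these queries to
$\cF_k$. Then add a new label $\iota_{k+1}$ from Lemma~\ref{lem:pieces}(b).
\end{enumerate}
If $t_{k+1}<N$, maximality gives
$\|P_{k+1}'\Phi(x)\|^2>\|P_k'\Phi(x)\|^2+\delta$. Since $\|\Phi(x)\|^2=\bar\xi(1)$, it
follows that $t_T=N$ and $x_T=x$.

Given $\cF_k$, the vector $x$ is $\kappa$-sub-Gaussian. By Jensen's inequality so is
the centered increment $z_k:=x_{k+1}-x_k$. In particular
$\E\ip{z_k}y^2\le1/\kappa$ for $\cF_k$-measurable $y$ with $\|y\|\le1$. As $(x_k)$ is
a martingale, $\sum_k\E\|z_k\|^2\le1$.

The list $\omega_k=(\iota_0,t_1,\iota_1,\dots,t_k,\iota_k)$ has entropy $o(d)$. Given
$\omega_k$, the vectors spanning $W_k$ are chosen one at a time as functions of the
earlier answers. Orthonormalize them and complete them to a basis. Then
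Lemma~\ref{lem:decouple} applies with $\omega=\omega_k$, $\tau=\dim W_k$ and
$h=o(d)$, and its stopped $\sigma$-algebra is $\cF_k$. We call this
\emph{decoupling at stage $k$}. At stage $0$, with constant $\theta$, it gives
$\E\bF(\Phi(x_0))\to0$. It remains to bound the sums in
\begin{equation}\label{eq:telescope}
 \bF(\Phi(x))=\bF(\Phi(x_0))+\sum_{k<T}\bF(\rho(x_k,z_k))
 +\sum_{k<T}\bF\Bigl(\sum_{j=1}^4\Phi_j(x_k)z_k^{\otimes j}\Bigr).
\end{equation}

\textbf{Step 3: Terms of order five and higher.}
We first show that the queries see little of $\rho_k:=\rho(x_k,z_k)$. For $j\ge5$,
apply Lemma~\ref{lem:moments} conditionally on $\cF_k$ to $z_k^{\otimes j}$ and the
projection onto $\Phi_j(x_k)^*W_k'$. Since $\dim W_k'\le N+5Td^4$,
\[
 \E\|P_k'\rho_k\|^2\le K\sqrt{(N+5Td^4)/\kappa^5}\to0 .
\]
The Taylor polynomial $\Phi(x_{k+1})-\rho_k$ lies in $W_k'$, so
$(P_{k+1}-P_k')\rho_k=(P_{k+1}-P_k')\Phi(x_{k+1})$. Expanding $\Phi(x)$ around
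$x_{k+1}$ and using Lemma~\ref{lem:moments} shows
$\|\E[\Phi(x)\mid\cF_{k+1}]-\Phi(x_{k+1})\|\le K\kappa^{-1/4}$. With \eqref{eq:stop}
and Jensen's inequality we obtain
\begin{equation}\label{eq:small}
 \|P_{k+1}\rho_k\|\le\sqrt\delta+o(1),
\end{equation}
where the error tends to zero in $L^2$.

Let $\theta=(\hat y,\hat z)$ be the point closest to $(x_k,z_k)$ in a fixed
$\delta^2$-net with at most $\delta^{-Kd}$ points. Replacing $\rho_k$ by
$\rho(\theta)$ for all $k$ costs at most $KT\delta^2\le K\delta$. Let
$B_k=\{\|\hat z\|>\delta^{1/10}\}$. Outside $B_k$ we have $\|z_k\|\le2\delta^{1/10}$,
and these terms contribute at most $K\delta^{3/10}\sum_k\E\|z_k\|^2\le K\delta^{3/10}$.

For the terms on $B_k$, decouple at stage $k+1$ with this $\theta$, so that
$G=\tilde G+\alpha+\beta$. The term with $\tilde G$ has mean zero and the term with
$\beta$ is $o(1)$. Since $\alpha\in W_{k+1}$, the Cauchy--Schwarz inequality and
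\eqref{eq:small} give
\begin{align*}
 \E[\bF(\rho(\theta))1_{B_k}]
 &\le\Bigl(\frac{\E[\|\alpha\|^21_{B_k}]}d\,\E[\|P_{k+1}\rho(\theta)\|^21_{B_k}]\Bigr)^{1/2}+o(1)\\
 &\le K\,\Pr(B_k)\sqrt{\delta\log(1/\delta)}+o(1).
\end{align*}
By Markov's inequality $\sum_k\Pr(B_k)\le4\delta^{-1/5}$. The first sum in
\eqref{eq:telescope} thus has expectation at most $K\delta^{1/4}+o(1)$.

\textbf{Step 4: Terms of order at most four.}
Let $k\ge1$ and define
\[
 \psi(y',y,z):=\sum_{j=1}^4\Phi_j(y)z^{\otimes j}
 -\sum_{j=1}^4j\,\Phi_j(y')\bigl((y-y')^{\otimes(j-1)}\otimes z\bigr).
\]
At $(x_{k-1},x_k,z_k)$, the value of $\bF$ on the second sum is an
$\cF_k$-measurable linear form in $z_k$, because the ranges of $\Phi_j(x_{k-1})$ lie
in $W_k$. It has mean zero. So the $k$-th term of the last sum in
\eqref{eq:telescope} has the same expectation as $\bF(\psi(x_{k-1},x_k,z_k))$.

Call $(y',y)$ \emph{admissible} if $\|y\|\le1$ and $y'\perp y-y'$. Write $q'=\|y'\|^2$
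and $q=\|y\|^2$. For $z,\tilde z\perp y',y$ we have
\[
 \ip{\Phi(y'+s(y-y')+tz)}{\Phi(y'+\tilde s(y-y')+\tilde t\tilde z)}
 =\bar\xi\bigl(q'+s\tilde s(q-q')+t\tilde t\ip z{\tilde z}\bigr).
\]
The coefficients of different monomials $s^it^j$ are therefore orthogonal. The
vector $\psi$ is the sum of the coefficients with $2\le j\le4$ and of those with
$j=1$, $i\ge4$. Hence
\begin{equation}\label{eq:cov}
 \ip{\psi(y',y,z)}{\psi(y',y,\tilde z)}=\bar\zeta_{q',q}(\ip z{\tilde z}),
\end{equation}
where $\bar\zeta$ is \eqref{eq:zeta} computed from $\bar\xi$.

Fix an $\eta$-net of the admissible pairs with at most $(K/\eta)^{2d}$ points, and
let $\theta=(y',y)$ be its point closest to $(x_{k-1},x_k)$. Since
$\ip{x_{k-1}}{z_{k-1}}\to0$, compactness in the plane spanned by these vectors
shows that the distance is at most $\eta+o(1)$ in probability. Let $\hat z$ be the
projection of $z_k$ onto $\{y',y\}^\perp$. Then $\E\|\hat z-z_k\|^2\le2/\kappa$, and
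$\hat z$ is centered and $\kappa$-sub-Gaussian given $\cF_k$. Passing to
$\psi(\theta,\hat z)$ costs $K\eta+o(1)$.

Decouple at stage $k$ with this $\theta$. The term with $\beta$ is $o(1)$. So is the
term with $\alpha$, because $\alpha$ is $\cF_k$-measurable, $\E\|\alpha\|^2=O(d)$ and
$\|\E[\psi(\theta,\hat z)\mid\cF_k]\|\le K\kappa^{-1/4}$ by Lemma~\ref{lem:moments}.
Given $\theta$, the function $z\mapsto\ip{\tilde G}{\psi(\theta,z)}/\sqrt d$ on
$\{y',y\}^\perp$ is a spin glass, by \eqref{eq:cov}. We bound its value at $\hat z$ by
its maximum over the sphere of radius $\|\hat z\|$.

For mixtures $\sum_{j\le4}\zeta_jr^j$, the maximum over $\|z\|^2=s$ is Lipschitz in
the numbers $\sqrt{\zeta_js^j}$, with a random constant of bounded mean. So $\GS$ is
continuous in these numbers, and the supremum of the error in
Theorem~\ref{thm:parisi} over a compact set of parameters tends to zero in $L^1$.
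Thus
\[
 \E\,\bF(\psi(\theta,\hat z))\le\E\GS(\bar\zeta_{q',q},\|\hat z\|^2)+o(1).
\]
For $k=0$ the same argument applies with $\theta=y$, without the second sum in
$\psi$, and with $q'=-\infty$.

\textbf{Step 5: Summation.}
Put $q_k=\max_{j\le k}\|x_j\|^2$. Since $\ip{x_k}{z_k}\to0$, both $\|x_k\|^2-q_k$ and
$\|z_k\|^2-(q_{k+1}-q_k)$ tend to zero in probability. Let $d\to\infty$ and then
$\eta\to0$. By uniform continuity of $\GS$,
\[
 \limsup\E\,\bF(\Phi(x))\le
 \limsup\E\sum_{k<T}\GS(\bar\zeta_{q_{k-1},q_k},q_{k+1}-q_k)+K\delta^{1/4}.
\]
Each coefficient of $\bar\zeta_{q',q}$ is at most that of $\zeta_{q',q}$, and $\GS$ is
monotone in the coefficients. By Proposition~\ref{prop:four} the sum is at most
$D_*$ if $q_T<1$, and by continuity also if $q_T=1$. Letting $\delta\to0$ proves
\eqref{eq:goal}.
\end{proof}

\subsubsection{Removing the ball}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
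Let $X\subseteq S(W,\delta)$ be finite with pairwise distances above
$\varrho:=\delta^{-K}$. It suffices to show $|X|\le\exp(d^{2/3})$. Indeed,
$S(W,\delta)$ is open, so a greedy choice among rational points then gives the
centers, measurably in $W$. Let $M(r)$ be the largest number of points of $X$ in a
closed ball of radius $r$. Lemma~\ref{lem:moments} for the uniform law on $X$ gives
\[
 d^{-14}\le\delta^2\le d^5\bigl(M(r)/|X|+C(r^2/2)^2\bigr).
\]
By polynomial decay, $|X|\le2d^{19}M(r_1)$ for a fixed power $r_1$ of $d$. We claim
\begin{equation}\label{eq:halve}
 M(r)\le(2/\delta)\,e^{2\sqrt d}\,M(r/2)\qquad\text{for }r>\varrho/2 .
\end{equation}
As $M(\varrho/2)\le1$, at most $O(\log d)$ halvings then give
$|X|\le\exp(O(\sqrt d\log d))$.

Let $\pi$ be uniform on $M(r)$ points of $X$ in a ball of radius $r$. Apply
Lemma~\ref{lem:pieces}(a), rescaled, with $\kappa=\sqrt d$. We obtain
$\pi'\le e^{2\sqrt d}\pi$ with mean $m$ such that $z/r$ is $\kappa$-sub-Gaussian for
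$m+z\sim\pi'$. The map
\[
 k_{m+z}\mapsto\Bigl(t\mapsto e^{-t\|z\|^2/2}\,t^{j/2}z^{\otimes j}/\sqrt{j!}\Bigr)_{j\ge0}
 \in\bigoplus_{j\ge0}L^2\bigl(\nu;(\R^d)^{\otimes j}\bigr)
\]
preserves inner products, so we may compute in this space. Split
$k_{m+z}=k^<(z)+k^>(z)$ into the degrees $j<40$ and $j\ge40$. For $\|z\|>r/2$ and $K$
large enough,
\[
 \|k^<(z)\|^2\le2^{40}C(\|z\|^2/2)\le2^{40}C(\varrho^2/32)\le\delta/8 .
\]
If also $\|z'\|>r/2$, then $|\ip{k^>(z)}{k^>(z')}|\le(4|\ip z{z'}|/r^2)^{40}$. By
Lemma~\ref{lem:moments}, for large $d$,
\[
 \E\bigl[\|P_Wk^>(z)\|^21_{\|z\|>r/2}\bigr]\le K\sqrt{d^5\kappa^{-40}}=Kd^{-15/2}\le\delta/8 .
\]
Therefore $\delta\le\E\|P_Wk_{m+z}\|^2\le\Pr(\|z\|\le r/2)+\delta/2$. The ball of
radius $r/2$ around $m$ thus has $\pi$-measure at least $e^{-2\sqrt d}\delta/2$, which
is \eqref{eq:halve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
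Normalize $C(0)=1$ and let the last query be the value at the output $w$. We use the
notation of (F1), and write $W_t$ for the range of $P_t$. Note that
$\|k_x-k_y\|\le K\|x-y\|$. Fix $\delta\in(0,\frac12]$, put $\delta_i=2^{-i}\delta$,
and let $I=O(\log d)$ be the first index with $\delta_I\le d^{-6}$. Let $t_i$ be the
first time with $w\in S(W_{t_i},\delta_i)$. Then $t_I\le\dots\le t_0\le N$. We bound
the contributions before and after $t_0$ separately.

\textbf{Step 1: Before $t_0$.}
By Lemma~\ref{lem:loc}, each $S(W_t,\delta_i)$ has an $\cF_t$-measurable
$\sqrt{\delta_i}$-net with at most $\delta_i^{-Kd}$ points. Let $y_i$ be the point
closest to $w$ in the net for $t=t_i$. Telescoping gives
\begin{align*}
 P_{t_0}k_w={}&P_{t_I}k_w+(P_{t_0}-P_{t_I})(k_w-k_{y_I})\\
 &+\sum_{i=1}^I\Bigl[(P_{t_{i-1}}-P_{t_i})k_{y_i}
 +(P_{t_0}-P_{t_{i-1}})(k_{y_i}-k_{y_{i-1}})\Bigr].
\end{align*}
Whp $\max_t|a_t|\le\log d$ and $\sum_ta_t^2\le d^5$. Remove the component along
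$v_{t_I}$ from $P_{t_I}k_w$, and the component along $v_{t_{i-1}}$ from
$(P_{t_{i-1}}-P_{t_i})k_{y_i}$. This changes the value of $\bG$ by $O(\log^2d)$. The
two terms in the first line now have norm at most $Kd^{-3}$ and lie in $W_N$, so they
contribute $o(1)$.

Both terms with index $i$ now have the form $(P_{t'}-P_t)u$ and norm at most
$K\sqrt{\delta_i}$, where $u$ belongs to an $\cF_t$-measurable list of length at most
$\delta_i^{-Kd}$. For fixed $t\le t'$ and $\cF_t$-measurable $u$, the exponential
martingale of $\sum_{t<l\le t'}a_l\ip{v_l}u$ gives
\[
 \Pr\bigl(|\bG((P_{t'}-P_t)u)|\ge y,\ \|(P_{t'}-P_t)u\|\le\sigma\bigr)\le2e^{-y^2/(2\sigma^2)} .
\]
A union bound over $i,t,t'$ and $u$ shows that whp
\begin{equation}\label{eq:before}
 \frac{|\bG(P_{t_0}k_w)|}{\sqrt d}\le K\sum_i\sqrt{\delta_i\log(1/\delta_i)}+o(1)
 \le K\sqrt{\delta\log(1/\delta)}+o(1),
\end{equation}
with $K$ independent of $\delta$.

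\textbf{Step 2: After $t_0$.}
Let $\bG'$ be an independent copy of $\bG$. For fixed $t$, the process
$\bG^t(u):=\bG(u-P_tu)+\bG'(P_tu)$ is isonormal and independent of $\cF_t$. Since
$\bG(u)=\bG(P_tu)+\bG^t(u-P_tu)$, the rest of the run is a query algorithm for
$\bG^t$ with seed $\cF_t$. Let $B$ be one of the $\cF_t$-measurable balls of radius
$\delta^{-K}$ which cover $S(W_t,\delta)$. By stationarity and Theorem~\ref{thm:ball},
\[
 \Pr\bigl(w\in B,\ \bG^t(k_w)/\sqrt d>D_*+\eps/2\bigr)\le e^{-cd}.
\]
There are at most $N\exp(d^{2/3})$ choices of $t$ and $B$. So whp
$\bG^{t_0}(k_w)/\sqrt d\le D_*+\eps/2$. Finally,
\[
 \bG(k_w)=\bG^{t_0}(k_w)+\bG(P_{t_0}k_w)-\bG'(P_{t_0}k_w).
\]
Given the run, the last term is centered Gaussian with variance at most one. The
claim follows from \eqref{eq:before} with $\delta$ small.
\end{proof}

\subsection{Section~\ref{sec:five}: Five derivatives do}

\begin{proof}[Proof of Proposition~\ref{prop:five}]
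The function $\zeta''$ is the cubic Taylor polynomial of $g(q+\cdot)$. By the choice
of $r_0$, the second derivative of $f=(\zeta'')^{-1/2}$ is bounded below by a positive
constant near zero. Let $\varphi>0$ be concave on $[0,s]$. For $u\in[0,s/3]$, the
second difference of $f-\varphi$ at $u,u+s/3,u+2s/3$ is at least $4cs^2$, for a
constant $c>0$. So $e:=|f-\varphi|\ge cs^2$ at one of these three points, and hence on
a set of measure at least $s/3$. Moreover
\[
 \zeta''\varphi+\frac1\varphi-2\sqrt{\zeta''}=\frac{\zeta''e^2}\varphi\ge\frac{\zeta''e^2}{f+e},
\]
and the right side increases with $e$. Theorem~\ref{thm:parisi} now gives
$\GS(\zeta,s)\ge\int_0^s\sqrt{\zeta''}+2c_0s^5$ for some $c_0>0$. By Taylor's theorem,
$\int_0^s\sqrt{\zeta''}=\int_q^{q+s}\sqrt g-b/(2\sqrt{g(q)})+O(s^6)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Draw a uniformly random orthonormal basis $e_1,\dots,e_n,u_1,\dots,u_M$ of $U^\perp$,
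where $M$ is a large constant. In these coordinates let
\[
 Z=\{z\in\Span(e_1,\dots,e_n):\|z\|^2=s,\ \|z\|_\infty\le d^{-1/3}\}.
\]
The true maximizer does not depend on the basis, so whp it is within $o(1)$ of $Z$. By
(F2), $\bT_p(x;\cdot)$ is $K$-Lipschitz whp. It therefore suffices to maximize over $Z$.

Fix a small $h>0$. For each $S\subseteq\{1,\dots,n\}$ with $1\le j=|S|\le p$, compute
\[
 \Delta_S=\frac1{M(2h)^j}\sum_{a=1}^M\ \sum_{\sigma\in\{\pm1\}^S}\Bigl(\prod_{i\in S}\sigma_i\Bigr)
 \bH\Bigl(x+h\sum_{i\in S}\sigma_ie_i+\sqrt{R^2-q-jh^2}\,u_a\Bigr).
\]
All these $O(d^p)$ points lie on the sphere, where $\bH=\bD$. We output a maximizer
over $Z$ of the posterior mean of $\bT_p(x;\cdot)$.

Regard $x$ and the basis as fixed for the moment. On $U^\perp$ we have
$\bH(x+y)=\sum_\alpha c_\alpha y^\alpha$, with independent centered Gaussian
coefficients of variance $\xi^{(|\alpha|)}(q)/(\alpha!\,d)$. Write $c_S$ for the
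coefficient of $y^S=\prod_{i\in S}y_i$. The variable $\Delta_S$ involves only monomials
whose $e$-variables are exactly those in $S$, all with odd exponents. So the errors
$\Delta_S-c_S$ are independent. Monomials without a $u$-variable contribute variance
$O(h^4)/d$ to this error. The others form an average of $M$ independent terms and
contribute at most $C(0)h^{-2j}/(Md)$. Given $\eta>0$, we can thus choose $h$ and then
$M$ so that all error variances are at most $\eta^2/d$.

For $z\in Z$, the monomials of degree $j$ which are not multilinear have total variance
at most
\begin{equation}\label{eq:collision}
 \frac{\xi^{(j)}(q)}{j!\,d}\,j^2s^{j-1}\|z\|_\infty^2 .
\end{equation}
Hence $\bT_p(x;z)-\sum_S\Delta_Sz^S$ has variance at most $K\eta^2/d$ on $Z$, for large $d$.

This bounds a distance between vectors in Hilbert space, for every $x$ and every
basis. By (F1) it follows that, also when $x$ is chosen adaptively, the posterior
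variance of $\bT_p(x;z)$ is at most $K\eta^2/d$ on $Z$. By (F2), $\bT_p(x;\cdot)$ is
then whp within $K\eta\sqrt{\log(1/\eta)}$ of its posterior mean, uniformly on $Z$. Take
$\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $r_0,q,\zeta,b$ and $c_0$ be as in Section~\ref{sec:five}, and put $\gamma=g(q)$. All
estimates hold whp, and $\eps>0$ is chosen last.

\textbf{Step 1: Gradient steps.}
Proposition~\ref{prop:ogd} gives $x$ and $U=U_n\ni x$ with $\|x\|^2=q$ and
$\bH(x)\ge\int_0^q\sqrt g-\eps$. The terms of degree at least two of $\bH(x+\cdot)$ on
$U^\perp$ still have their prior law, which does not depend on $R$. By (F2), their third
derivative is bounded on $\|y\|^2\le r_0/2$ by a constant $K_0=K_0(C,r_0)$.

\textbf{Step 2: One step of order five.}
Apply Lemma~\ref{lem:local} with $p=5$ to obtain $z\in Z$. The maximizer of the terms of
degrees two to five is uniform on its sphere and independent of $\nabla\bH(x)$, so the
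linear term is $o(1)$ there. Thus $\bT_5(x;z)\ge\GS(\zeta,s)-2\eps$.

Each point queried in this step has at most five non-zero $e$-coordinates. The
coefficients $c_S$ with $|S|\ge6$ are therefore independent of $z$, and contribute $o(1)$
at $z$. The other terms of degree at least six are $o(1)$ uniformly on $Z$, by
\eqref{eq:collision} and (F2). Hence
\begin{equation}\label{eq:jump}
 \bH(x+z)-\bH(x)\ge\GS(\zeta,s)-3\eps .
\end{equation}

\textbf{Step 3: Using the new gradient.}
Let $V=\Span(e_1,\dots,e_n)\cap z^\perp$. Let $h$ be the projection onto $V$ of the
gradient of $\sum_{|S|=6}c_Sy^S$ at $y=z$. Condition on everything except these
coefficients. Since $\|z\|_\infty\to0$, the unprojected gradient is centered Gaussian
with covariance entries
\[
 \frac{\xi^{(6)}(q)}d\Bigl(\frac{s^5}{5!}+o(1)\Bigr)\quad(i=j),\qquad
 \frac{\xi^{(6)}(q)}d\,z_iz_j\Bigl(\frac{s^4}{4!}+o(1)\Bigr)\quad(i\ne j),
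\]
uniformly in $i,j$. So $d$ times the covariance of $h$ is $b\,\mathrm{Id}_V+o(1)$ in
operator norm.

Let $A$ be the compression of $\nabla^2\bH(x)$ to $V$. It is a compression of bounded
codimension of a GOE matrix. By interlacing, its spectral distribution converges to the
semicircle law on $[-2\sqrt\gamma,2\sqrt\gamma]$, and it has no outliers. For $\delta>0$
put
\[
 m=\sqrt{\delta/(b+\gamma\delta)},\qquad \lambda=1/m+\gamma m>2\sqrt\gamma,\qquad
 y=(\lambda-A)^{-1}h .
\]
The semicircle integrals of $(\lambda-t)^{-1}$ and $(\lambda-t)^{-2}$ are $m$ and
$m^2/(1-\gamma m^2)=\delta/b$. Therefore $\ip hy\to bm$, $\|y\|^2\to\delta$ and
\[
 \ip hy+\tfrac12\ip y{Ay}\to\tfrac12(bm+\lambda\delta)=\sqrt{\delta(b+\gamma\delta)}
 \ge\delta\sqrt\gamma+\frac b{2\sqrt\gamma}-\frac{b^2}{8\gamma^{3/2}\delta}.
\]
The rest of $\nabla\bH(x+z)$ is bounded and fixed by the conditioning, so its inner
product with $y$ tends to zero. Replacing $A$ by the Hessian at $x+z$ costs at most
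$K_0\sqrt s\,\delta$.

The vector $y$ thus bounds the maximum of $\bT_2(x+z;\cdot)$ from below. Apply
Lemma~\ref{lem:local} with $p=2$, squared length $\delta$ and the subspace $U+\R z$. The
cubic remainder is at most $K_0\delta^{3/2}$, so we find $z'$ with
\[
 \bH(x+z+z')-\bH(x+z)\ge\delta\sqrt\gamma+\frac b{2\sqrt\gamma}
 -\frac{b^2}{8\gamma^{3/2}\delta}-K_0(\sqrt s\,\delta+\delta^{3/2})-2\eps .
\]
Put $\delta=\Lambda s^5$, with $\Lambda$ so large that
$b^2/(8\gamma^{3/2}\delta)\le c_0s^5/4$. The terms with $K_0$ are then $o(s^5)$, and
$\delta\sqrt\gamma=\int_{q+s}^{q+s+\delta}\sqrt g-O(s^6)$. Now fix $s$ small, independently
of $R$. By \eqref{eq:jump} and Proposition~\ref{prop:five},
\[
 \bH(x+z+z')\ge\int_0^{q+s+\delta}\sqrt g+\tfrac12c_0s^5-6\eps .
\]

\textbf{Step 4: To the sphere.}
Fix $Q<R^2$. By \cite[Lemma~3]{subag}, for every $\eps'>0$, whp the Hessian of $\bH$ at
$y$ restricted to $y^\perp$ has an eigenvalue at least $2\sqrt{g(\|y\|^2)}-\eps'$,
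simultaneously for all $y$ with $0<\|y\|^2\le Q$. One of the two signs of the eigenvector
makes the linear term non-negative. A step of squared length $\tau$ from
Lemma~\ref{lem:local}, with $p=2$, $U=\R y$ and accuracy $\tau^2$, thus gains at least
$\tau(\sqrt{g(\|y\|^2)}-\eps')-K\tau^{3/2}$. For small $\tau$ and $\eps'$, finitely many such
steps reach squared radius $Q$ and gain at least $\int_{q+s+\delta}^Q\sqrt g-\eps$.

Finally, move radially to a point $w$ on the sphere of radius $R$. By (F2), this changes
$\bH$ by at most $\eps$ if $Q$ is close to $R^2$. We may also assume
$\int_Q^{R^2}\sqrt g\le\eps$. Altogether
\[
 \bD(w)=\bH(w)\ge\int_0^{R^2}\sqrt{C''(r)}\,dr+\tfrac12c_0s^5-9\eps .
\]
For $R$ large and $\eps$ small this exceeds $D_*+\eps_0$, where $\eps_0=c_0s^5/4$. We have
used $O(1)$ gradients and $O(d^5)$ values. Lemma~\ref{lem:diff} replaces the gradients by
values.
\end{proof}

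\section{Technical}\label{app:tech}

\subsection{Gaussian facts}

Let $\bG$ be an isonormal process on a separable Hilbert space, that is, a linear
centered Gaussian process with $\E\bG(u)^2=\|u\|^2$. We use two standard facts.

\begin{description}
\item[(F1)] Let an algorithm query $\bG(u_1),\bG(u_2),\dots$. Let $\cF_t$ be generated by
the seed and the first $t$ answers, and let $P_t$ project onto $\Span(u_1,\dots,u_t)$. Let
$v_t$ be the Gram--Schmidt vectors, with $v_t=0$ for a redundant query, and
$a_t=\bG(v_t)$. If $v_t\ne0$, then $a_t$ is standard normal given $\cF_{t-1}$. Given $\cF_t$,
the process $\bG$ is isonormal on the kernel of $P_t$.
\item[(F2)] Let $u$ be an $L$-Lipschitz map from a subset of a ball of radius $r$ in
$\R^{md}$ to the Hilbert space, with $\|u\|\le\sigma$. By Dudley's bound and the
Borell--TIS inequality \cite{adler}, for a universal $K$ and all $y>0$,
\[
 \Pr\Bigl(\sup_\theta\frac{|\bG(u(\theta))|}{\sqrt d}>K\sigma\sqrt{m\log(2+Lr/\sigma)}+y\Bigr)
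 \le2e^{-dy^2/(2\sigma^2)} .
\]
In particular, each derivative of a spin glass is whp bounded by a constant on every
centered ball whose squared radius is below the radius of convergence of the mixture.
\end{description}

\subsection{Sub-Gaussian pieces}

A random vector $x$, or its law, is \emph{$\kappa$-sub-Gaussian} if
$\E e^{\ip u{x-\E x}}\le e^{\|u\|^2/(2\kappa)}$ for all $u$. The next lemma is in the spirit
of the pinning lemma \cite{pin1,pin2} and of Eldan's decomposition \cite{eldan}, which
control covariances. Splitting a measure into few well concentrated pieces is an idea of
Austin \cite{austin}. We only need concentration of linear functions, which has a short
proof.

\begin{lemma}\label{lem:pieces}
Let $\kappa\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For each probability measure $\pi$ on the unit ball there is a
$\kappa$-sub-Gaussian probability measure $\pi'\le e^{2\kappa}\pi$.
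\item Let $x$ be a random vector in the unit ball and $\cF$ a $\sigma$-algebra. On an
extended probability space there is an integer label $\iota$ of entropy at most
$2\kappa+1$ such that $x$ is $\kappa$-sub-Gaussian given $\cF$ and $\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Lambda(h)=\log\int e^{\ip hx}\pi(dx)$. Let $h$ be the lexicographically smallest
maximizer of $\Lambda(h)-\|h\|^2/(2\kappa)$, and put $\pi'=e^{\ip h\cdot-\Lambda(h)}\pi$. The
mean of $\pi'$ is $m=\nabla\Lambda(h)=h/\kappa$. So $\|h\|\le\kappa$, and the density is at
most $e^{2\kappa}$. Maximality gives
$\Lambda(h+u)-\Lambda(h)\le\ip um+\|u\|^2/(2\kappa)$, as required.

(b) Put $\vartheta=e^{-2\kappa}$. By (a), $\pi=\vartheta\pi_1+(1-\vartheta)\tilde\pi$, where
$\pi_1$ is $\kappa$-sub-Gaussian and $\tilde\pi$ is a probability measure. Iterating gives
$\pi=\sum_{i\ge1}\vartheta(1-\vartheta)^{i-1}\pi_i$, with $\pi_i$ depending measurably on
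$\pi$. Apply this to the law of $x$ given $\cF$, and let $\iota$ be the index of the
component. It is geometric, with entropy at most $\log(1/\vartheta)+1$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $z,z'$ be independent with the same law, $\psi$ a bounded map into a Hilbert space,
and $P$ a projection of rank at most $n$. Then
\[
 \|\E\psi(z)\|^2=\E\ip{\psi(z)}{\psi(z')},\qquad
 \E\|P\psi(z)\|^2\le\sqrt{n\,\E\ip{\psi(z)}{\psi(z')}^2}.
\]
If $z$ is centered and $\kappa$-sub-Gaussian with $\|z\|\le2$, then
$\E|\ip z{z'}|^j\le K_j\kappa^{-j/2}$. In particular,
$\|\E z^{\otimes j}\|\le K_j\kappa^{-j/4}$ and $\E\|Pz^{\otimes j}\|^2\le K_j\sqrt{n/\kappa^j}$.
\end{lemma}

\begin{proof}
The identity follows from independence. For $\Sigma=\E[\psi(z)\otimes\psi(z)]$ we have
$\operatorname{tr}(P\Sigma)\le\sqrt{n\operatorname{tr}\Sigma^2}$, which is the inequality.
Given $z'$, the variable $\ip z{z'}$ is sub-Gaussian with variance proxy $4/\kappa$.
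\end{proof}

\subsection{Decoupling}

The next lemma uses the coordinatewise coupling from Talagrand's proof of the Gaussian
transportation inequality \cite{talagrand}. We keep track of the time at which each part
of the shift becomes known.

\begin{lemma}\label{lem:decouple}
Let $G\in\R^n$ have density at most $e^{h_0}$ with respect to the standard Gaussian, let
$\omega$ be a discrete random variable of entropy $h_1$, and put $h=h_0+h_1$. Let
$v_1,\dots,v_n$ be an orthonormal basis and $a_t=\ip G{v_t}$, where $v_t$ is a function of
$(\omega,a_1,\dots,a_{t-1})$. Let $\tau$ be a stopping time of
$\mathcal G_t=\sigma(\omega,a_1,\dots,a_t)$, and let $\theta$ be
$\mathcal G_\tau$-measurable with at most $M$ values. Then $G=\tilde G+\alpha+\beta$, where
\begin{enumerate}[label=(\alph*)]
\item $\tilde G$ is standard Gaussian and independent of $(\omega,\theta)$,
\item $\alpha\in\Span(v_1,\dots,v_\tau)$ is $\mathcal G_\tau$-measurable, and
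$\E[\|\alpha\|^21_B]\le2\Pr(B)\log M+2h+2$ for $B\in\sigma(\theta)$,
\item $\E\|\beta\|^2\le2h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each value of $\omega$, the map $G\mapsto a$ preserves the standard Gaussian measure by
(F1). So given $(\omega,\theta)$, the vector $a$ has density at most
$e^{h_0}/p(\omega,\theta)$ with respect to this measure, where $p$ denotes probability mass
functions. Let $\tilde a_t$ be the image of $a_t$ under the increasing map which sends its
law given $(\omega,\theta,a_{<t})$ to the standard normal law. Put
\[
 \tilde G=\sum_t\tilde a_tv_t,\qquad \alpha=\sum_{t\le\tau}(a_t-\tilde a_t)v_t,\qquad
 \beta=\sum_{t>\tau}(a_t-\tilde a_t)v_t .
\]
Given $(\omega,\theta)$, the process
$\exp\sum_{l\le t}(\mathrm i\tilde a_l\ip{v_l}u+\frac12\ip{v_l}u^2)$ is a martingale. At $t=n$
this proves (a).

By the one-dimensional transportation inequality \cite{talagrand}, the conditional mean
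of $(a_t-\tilde a_t)^2$ is at most twice the relative entropy of the conditional law of
$a_t$ with respect to the standard normal law. The chain rule gives
\[
 \E[\|a-\tilde a\|^2\mid\omega,\theta]\le2h_0+2\log\frac1{p(\omega)}+2\log\frac1{p(\theta\mid\omega)} .
\]
Now (b) follows from $\log\frac1{p(\theta\mid\omega)}\le\log M+\frac1{Mp(\theta\mid\omega)}$,
since the last term has mean at most one. On $\{t>\tau\}$, the variable $\theta$ is a
function of $(\omega,a_{<t})$ and can be dropped from the conditioning. The chain rule given
$\omega$ alone then proves (c).
\end{proof}

\subsection{Difference quotients}

\begin{lemma}\label{lem:diff}
Fix $d$ and $y$. An algorithm using $N$ values and partial derivatives can be replaced by
one using at most $2N$ values, with an arbitrarily small loss in $\Pr(\bD(w)>y)$.
\end{lemma}

\begin{proof}
Fix the seed. The answer to a query in the span of the earlier ones can be computed, so we
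skip such a query and record an independent standard normal variable instead. The density of
the record at $a\in\R^N$ is then the Gaussian density at $a$ whose covariance is the
invertible Gram matrix of the variables recorded along $a$. Given $a$, the depth of the
output is Gaussian.

Now run the same decision rules on difference quotients with spacing $h\to0$. For each $a$,
all covariances of the recorded variables and the value at the output converge. Hence so do
the density and the conditional mean and variance of the depth. Fatou's lemma, applied over
$a$ and the seed, shows that the lower limit of the success probability is at least the
original one.
\end{proof}

\end{document}
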